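# On basis identification, to a given tolerance, by polylogarithmically many saddle-point solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit-factorization constraint preconditioners use a basis of the constraint matrix to solve saddle-point systems. We show that, conversely, very few saddle-point solves suffice to find a basis, even one that is feasible or optimal to a given tolerance. Consider a standard-form linear program with $n$ variables. Suppose we have a primal-dual feasible point whose primal variables and dual slacks are at most $\beta$, with one member of each complementary pair at most $\epsilon\le\beta$. A randomized method then finds a basis that is optimal once the bounds and costs are shifted by at most $\epsilon$. It uses an expected $O(\log^3 n\,\log(n\beta/\epsilon))$ solves, without any assumption on degeneracy or conditioning. The earlier bounds known to us grow as a power of the dimension. For integer data with basis determinants at most $\Delta$ in magnitude, the basis is optimal for the original problem whenever $\epsilon<1/(n\Delta)$. The analysis is in exact arithmetic. The systems solved have diagonal leading blocks and are consistent, but may be singular.

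## 1 Introduction

Let $A$ be an $m$ by $n$ matrix of rank $m<n$. We consider the linear program and its dual,

$$
\min_x\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,
\qquad
\max_{y,s}\ b^Ty\ \text{ subject to }\ A^Ty+s=c,\ s\ge0. \tag{1.1}
$$

An interior-point method delivers a nearly complementary feasible point for (1.1), but not a basis. Simplex and active-set methods need a basis, and so do most techniques for warm starting and sensitivity analysis. Recovering one is known as *basis identification*, or *crossover* [1, 3, 16].

Bases are also closely tied to the saddle-point matrices

$$
K_G=\begin{pmatrix}G&A^T\\ A&0\end{pmatrix}, \tag{1.2}
$$

which arise in interior-point iterations and serve as constraint preconditioners [12]. Dollar, Gould and Wathen [8] show that an easily invertible basis makes solves with a large family of such matrices cheap. In their experiments, finding the basis is usually the most expensive part of setting up the preconditioner. This suggests the opposite question: how many solves with matrices like (1.2) does it take to find a basis, and in particular a feasible or optimal one?

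We show that, to tolerance $\epsilon$ and in exact arithmetic, an expected

$$
O\big(\log^3 n\,\log(n\beta/\epsilon)\big) \tag{1.3}
$$

solves suffice. Here we start from a feasible point that is complementary to the same tolerance, and $\beta\ge\epsilon$ bounds its components $x_i$ and $s_i$. Each system has a diagonal leading block and may be singular. Only $O(n)$ further operations are needed per solve.

In Section 2 we say precisely what a solve is and review earlier work. In Section 3 we construct a random direction that moves many variables at once. In Section 4 we use it to prove (1.3) and derive some consequences. We conclude in Section 5.

### Notation

Logarithms are natural unless marked otherwise, and constants in $O(\cdot)$ are absolute. For $F\subseteq\{1,\dots,n\}$, $A_F$ consists of the columns of $A$ indexed by $F$. For a matrix $Z$ with $n$ rows, $Z[J]$ consists of the rows indexed by $J$. We write $X=\operatorname{diag}(x)$ and $W=\operatorname{diag}(w)$. For a subspace $\mathcal L\subseteq\mathbb R^n$, we let

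$$
\mathcal L_F=\{v\in\mathcal L:\ v_i=0\text{ for all }i\notin F\}.
$$

A *basis* is a set $B$ of $m$ indices for which $A_B$ is non-singular, and $N$ is its complement. We assume that independent standard normal variates and fair coins are available.

## 2 Basis identification

### 2.1 General considerations

Given a set $F$, a positive diagonal matrix $G$ and a vector $f$, a **solve** for the subspace $\mathcal L$ returns the unique solution of

$$
\underset{v\in\mathcal L_F}{\text{minimize}}\quad \tfrac12v^TGv-f^Tv. \tag{2.1}
$$

Entries of $G$ and $f$ outside $F$ play no role. Two subspaces are of special interest.

If $\mathcal L=\operatorname{null}(A)$, the components of $v$ in $F$ satisfy

$$
\begin{pmatrix}G_{FF}&A_F^T\\ A_F&0\end{pmatrix}
\begin{pmatrix}v_F\\ u\end{pmatrix}
=\begin{pmatrix}f_F\\0\end{pmatrix}. \tag{2.2}
$$

If $\mathcal L=\operatorname{range}(A^T)$, then $v=A^Tu$, where

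$$
\begin{pmatrix}D&A^T\\ A&0\end{pmatrix}
\begin{pmatrix}z\\ u\end{pmatrix}
=\begin{pmatrix}Df\\0\end{pmatrix} \tag{2.3}
$$

and $D$ is diagonal, with $D_{ii}=1/G_{ii}$ for $i\in F$ and $D_{ii}=0$ otherwise. Indeed, (2.3) says that $v\in\mathcal L_F$ and that $f-Gv$ agrees on $F$ with a vector $z\in\mathcal L^\perp$. These are the optimality conditions for (2.1).

Both systems are consistent. They may be singular, but every solution gives the same $v$.

### 2.2 Existing approaches

The classical way to *purify* a point $x\ge0$ is to move along a null vector of the columns in its support until a component vanishes. This is repeated until those columns are independent. Treating both the primal and the dual in this way leads to the following result.

**Theorem 2.1** [16]. *Given optimal solutions of both problems in (1.1), an optimal basis may be found in strongly polynomial time.*

The method takes $O(n)$ successive pivots, and practical versions are described in [1, 3]. Beling and Megiddo [2] reduce the arithmetic of purification by fast matrix multiplication. Liu and Lu [14] replace pivots by least-squares problems. The progress guaranteed by these methods is still one dimension per line search.

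Alternatively, one may perturb the objective and re-optimize with an interior-point method [9, 17]. The path-following method of Lee and Sidford [13] needs of order $\sqrt m$ solves per digit of accuracy, up to logarithmic factors. When $n=2m$, say, we know of no earlier bound that is polylogarithmic in $n$.

The closest relative of our method is the random walk of Lovett and Meka [15] for discrepancy minimization. It takes small Gaussian steps in a subspace, and fixes variables as they come near their bounds. Its analysis needs the dimension $d$ of the subspace to be a fixed fraction of the number of free variables. For basis identification, $d$ must be driven to zero while as many as $m$ variables remain free.

To cover every $d$, we shape the steps by an approximate John ellipsoid. Steps shaped by Dikin and John ellipsoids have been used for sampling from polytopes [5, 10]. Here we use them without any acceptance test, so that the walk collapses onto a vertex, and we bound the speed of that collapse.

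## 3 Randomly weighted projections

### 3.1 Structural considerations

Let $\mathcal S\subseteq\mathbb R^n$ be a subspace of dimension $d$. Given weights $w>0$, a **draw** from $\mathcal S$ is the vector

$$
r=\arg\min_{r\in\mathcal S}\ \tfrac12r^TWr-g^TW^{1/2}r, \tag{3.1}
$$

where $g$ is a fresh standard normal vector. If $d=0$ then $r=0$. For the rest of this section we suppose that $d\ge1$.

Let $Z$ be an $n$ by $d$ basis matrix for $\mathcal S$, with rows $z_i^T$. Then

$$
r=Z(Z^TWZ)^{-1}Z^TW^{1/2}g.
$$

Thus $r$ is Gaussian with mean zero and covariance $Z(Z^TWZ)^{-1}Z^T$. The variances of its components are

$$
\rho_i(w)=z_i^T(Z^TWZ)^{-1}z_i,
\qquad\text{and}\qquad
\sum_{i=1}^n w_i\rho_i(w)=d. \tag{3.2}
$$

If $z_i\ne0$, we also have

$$
1/\rho_i(w)=\min\{u^TWu:\ u\in\mathcal S,\ u_i=1\}, \tag{3.3}
$$

which is a concave function of $w$.

We call a set $J$ of $d$ indices **dominant** if it maximizes $|\det Z[J]|$. This property does not depend on the choice of $Z$. Dominant sets appear only in the analysis, and are never computed.

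**Lemma 3.1.** *If $J$ is dominant and $w>0$, then*

$$
\sum_{j\in J}\rho_j(w)\ \ge\ \frac{d^2}{e\,\|w\|_1}.
$$

**Proof.** As in Nikolov's analysis of determinant maximization [18], the Cauchy–Binet formula gives

$$
\det(Z^TWZ)=\sum_{|I|=d}(\det Z[I])^2\prod_{i\in I}w_i
\ \le\ (\det Z[J])^2\,\frac{\|w\|_1^d}{d!}.
$$

The positive-definite matrix $Z[J](Z^TWZ)^{-1}Z[J]^T$ therefore has determinant at least $d!/\|w\|_1^d$. Its trace is the required sum. The result follows from the arithmetic–geometric mean inequality and $(d!)^{1/d}\ge d/e$. ∎

We thus seek weights for which $\|w\|_1=O(d)$ and every $\rho_i(w)=O(1)$. Unit weights satisfy the second requirement, but fail the first when $d\ll n$.

### 3.2 Choosing the weights

Cohen, Cousins, Lee and Yang [6] approximate the John ellipsoid by averaging the iterates of $w_i\leftarrow w_i\rho_i(w)$. We follow their telescoping argument. Since a constant-factor approximation is enough, we may replace $\rho_i(w)$ by the square of a single sample.

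> **Algorithm 1 (direction).** Set $t=\lceil\log_2(8n)\rceil$ and $w_i^0=1/n$ for all $i$.
>
> 1. For $k=0,\dots,t-1$, let $r^k$ be a draw from $\mathcal S$ with weights $w^k$, and set
> $$w_i^{k+1}=w_i^k\,(r_i^k)^2+1/n,\qquad i=1,\dots,n.$$
> 2. Set $\bar w=(w^0+\dots+w^{t-1})/t$, and return a draw $r$ with weights $\bar w$.

**Lemma 3.2.** *With probability at least $1/2$,*

$$
\|\bar w\|_1\le16d
\qquad\text{and}\qquad
\rho_i(\bar w)\le2^{10}\ \text{ for all } i. \tag{3.4}
$$

**Proof.** By (3.2), $\mathbb E\|w^k\|_1\le d+1\le2d$ for every $k$. Markov's inequality shows that each of the bounds

$$
\|\bar w\|_1\le16d,\qquad \|w^t\|_1\le16d \tag{3.5}
$$

fails with probability at most $1/8$.

If $z_i=0$ then $\rho_i=0$, so consider an index $i$ with $z_i\neq0$. Let $\xi_k=r_i^k/\sqrt{\rho_i(w^k)}$. Conditional on the earlier draws, $\xi_k$ is standard normal. Hence $\xi_0,\dots,\xi_{t-1}$ are independent. Moreover,

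$$
\mathbb E|\xi_k|^{-1/2}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1\big(|\tau|^{-1/2}-1\big)\,d\tau
=1+\frac{2}{\sqrt{2\pi}}<2.
$$

The probability that $\prod_k|\xi_k|^{-1/2}>4^t$ is therefore at most $2^{-t}\le1/(8n)$. So with probability at least $5/8$, both bounds (3.5) hold, and $\prod_k\xi_k^{-2}\le2^{8t}$ for every such $i$.

Suppose that this happens. Since $w_i^{k+1}\ge w_i^k\rho_i(w^k)\xi_k^2$, we have

$$
\prod_{k=0}^{t-1}\rho_i(w^k)\le\frac{w_i^t}{w_i^0}\,2^{8t}
\le16dn\,2^{8t}\le(8n)^2\,2^{8t}\le2^{10t}.
$$

The concavity of (3.3) and the arithmetic–geometric mean inequality now give

$$
\frac1{\rho_i(\bar w)}\ \ge\ \frac1t\sum_{k=0}^{t-1}\frac1{\rho_i(w^k)}\ \ge\ 2^{-10}. \qquad∎
$$

### 3.3 The resulting direction

**Theorem 3.3.** *Let $J$ be any fixed dominant set for $\mathcal S$, and let $r$ be returned by Algorithm 1. Then $r\ne0$ with probability one. The vector $p=r/\|r\|_\infty$ has the same distribution as $-p$, and*

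$$
\mathbb E\sum_{j\in J}p_j^2\ \ge\ \gamma d,
\qquad\text{where}\quad \gamma=\frac{2^{-24}}{\log(48n)}. \tag{3.6}
$$

**Proof.** Given $\bar w$, the vector $r$ is Gaussian with mean zero and non-zero covariance. This proves the first two claims.

Now condition on any $\bar w$ that satisfies (3.4), and let $q=\sum_{j\in J}r_j^2$. Lemma 3.1 gives $\mathbb Eq\ge d/(16e)\ge d/44$. The Cauchy–Schwarz inequality gives $\mathbb E\,r_i^2r_j^2\le3\rho_i\rho_j$, and so $\mathbb Eq^2\le3(\mathbb Eq)^2$. By the Paley–Zygmund inequality,

$$
\Pr(q\ge d/88)\ \ge\ \Pr\big(q\ge\tfrac12\mathbb Eq\big)\ \ge\ \frac{(\mathbb Eq)^2}{4\,\mathbb Eq^2}\ \ge\ \frac1{12}.
$$

On the other hand, (3.4) implies $\Pr(r_i^2>\tau)\le2\exp(-\tau/2^{11})$ for each $i$. Hence

$$
\Pr\big(\|r\|_\infty^2>2^{11}\log(48n)\big)\le\frac1{24}.
$$

With conditional probability at least $1/24$, we therefore have

$$
\sum_{j\in J}p_j^2\ge\frac{d}{88\cdot2^{11}\log(48n)}.
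$$

The bound (3.6) follows from Lemma 3.2, since $2\cdot24\cdot88\cdot2^{11}<2^{24}$. ∎

## 4 Purification and crossover

### 4.1 Purification

Let $\mathcal L$ be any subspace of $\mathbb R^n$, with $n\ge2$. For $x\ge0$ and a tolerance $\epsilon>0$, define

$$
F(x)=\{i:\ x_i>\epsilon\}
\qquad\text{and}\qquad
d(x)=\dim\mathcal L_{F(x)}.
$$

> **Algorithm 2 (purification).** Starting from $x=x^0\ge0$, repeat the following.
>
> 1. Set $F=F(x)$, and obtain $r$ by applying Algorithm 1 to
> $$\mathcal S=\{r:\ Xr\in\mathcal L,\ \ r_i=0\text{ for all }i\notin F\}.$$
> 2. If $r=0$, stop. Otherwise replace $x$ by $x^+=x+Xr/(2\|r\|_\infty)$.

The subspace $\mathcal S$ has dimension $d(x)$. A draw from it is one solve (2.1), in which

$$
G_{ii}=w_i/x_i^2,\qquad f_i=\sqrt{w_i}\,g_i/x_i,\qquad v_i=x_ir_i\qquad(i\in F).
$$

Each iteration thus needs $t+1=O(\log n)$ solves. It keeps $x$ in $x^0+\mathcal L$, ensures that $x^+\ge x/2$, and leaves the components outside $F$ unchanged.

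**Theorem 4.1.** *Suppose that $x^0\ge0$, $\|x^0\|_\infty\le\beta$ and $0<\epsilon\le\beta$. With probability one, Algorithm 2 stops at a point $x\ge0$ for which*

$$
x-x^0\in\mathcal L,\qquad F(x)\subseteq F(x^0)\qquad\text{and}\qquad\mathcal L_{F(x)}=\{0\}.
$$

*The expected number of solves is $O(\log^3n\,\log(n\beta/\epsilon))$. If the set of non-negative points of $x^0+\mathcal L$ is bounded, then also $\mathbb Ex=x^0$.*

The proof uses a potential that measures how much room remains for the point to move. Let $F$ be any set, let $d=\dim\mathcal L_F$, and let $Q$ be an $n$ by $d$ orthonormal basis matrix for $\mathcal L_F$. For $x$ positive on $F$, define

$$
V(F,x)=\max_{J\subseteq F,\ |J|=d}\ \frac{|\det Q[J]|}{\prod_{j\in J}x_j}, \tag{4.1}
$$

with $V=1$ if $d=0$. This does not depend on the choice of $Q$. Our potential is

$$
\Psi(x)=d(x)\log(2n/\epsilon)-\log V(F(x),x).
$$

**Lemma 4.2.** *If $d(x)=0$ then $\Psi(x)=0$. If $d=d(x)\ge1$, then*

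$$
0\le\Psi(x)\le d\,\log\big(2n^{3/2}\|x\|_\infty/\epsilon\big), \tag{4.2}
$$

*and one step of Algorithm 2 from $x$ satisfies*

$$
\mathbb E\,\Psi(x^+)\le\Psi(x)-\gamma d/8. \tag{4.3}
$$

**Proof.** The first claim is immediate, so suppose that $d\ge1$ and write $F=F(x)$.

The squares of the $d$ by $d$ minors of $Q$ sum to one. Each minor is thus at most one in magnitude, and the largest is at least $n^{-d/2}$. Since the rows of $Q$ outside $F$ vanish,

$$
(\sqrt n\,\|x\|_\infty)^{-d}\le V(F,x)\le\epsilon^{-d},
$$

and (4.2) follows.

To prove (4.3), we first move $x$ while holding $F$ fixed. Let $J$ attain the maximum in (4.1). Dividing row $i$ of $Q$ by $x_i$, for each $i\in F$, gives a basis matrix for $\mathcal S$. Hence $J$ is dominant for $\mathcal S$. As $x_j^+=x_j(1+p_j/2)$,

$$
\log V(F,x^+)\ge\log V(F,x)-\sum_{j\in J}\log(1+p_j/2).
$$

Because $p$ and $-p$ have the same distribution,

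$$
-\mathbb E\log(1+p_j/2)=-\tfrac12\,\mathbb E\log(1-p_j^2/4)\ge\tfrac18\,\mathbb Ep_j^2.
$$

Theorem 3.3 therefore gives

$$
\mathbb E\log V(F,x^+)\ge\log V(F,x)+\gamma d/8. \tag{4.4}
$$

Next we replace $F$ by $F^+=F(x^+)\subseteq F$. Suppose that $\mathcal L_{F^+}$ has dimension $d-k$. Choose $Q=(Q^+\ \ Q')$ so that $Q^+$ is an orthonormal basis matrix for $\mathcal L_{F^+}$. For any $J\subseteq F$ with $|J|=d$, Laplace expansion along the last $k$ columns gives

$$
\frac{|\det Q[J]|}{\prod_{j\in J}x_j^+}
\le\sum_{I\subseteq J,\ |I|=k}
\frac{|\det Q'[I]|}{\prod_{j\in I}x_j^+}\cdot
\frac{|\det Q^+[J\setminus I]|}{\prod_{j\in J\setminus I}x_j^+}.
$$

There are at most $n^k$ terms. In each, the first factor is at most $(2/\epsilon)^k$, since $Q'$ has orthonormal columns and $x_j^+>\epsilon/2$ on $F$. The second factor is at most $V(F^+,x^+)$, since the rows of $Q^+$ outside $F^+$ vanish. Thus

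$$
V(F,x^+)\le(2n/\epsilon)^k\,V(F^+,x^+).
$$

It follows that

$$
\Psi(x^+)=(d-k)\log(2n/\epsilon)-\log V(F^+,x^+)\le d\log(2n/\epsilon)-\log V(F,x^+).
$$

Taking expectations and using (4.4) gives (4.3). ∎

**Proof of Theorem 4.1.** Each step has conditional mean zero. The iterates, held constant after termination, therefore form a martingale. So does their sum of components $\|x\|_1$, which is non-negative and initially at most $n\beta$.

We divide the run into stages $\ell=0,1,2,\dots$. A step belongs to stage $\ell$ if $\ell$ is the least non-negative integer for which all iterates up to the start of that step satisfy

$$
\|x\|_1\le2^\ell n\beta. \tag{4.5}
$$

By the maximal inequality for non-negative martingales, stage $\ell$ occurs with probability at most $2^{1-\ell}$.

Fix $\ell$, and define

$$
\Lambda_\ell=\log\big(2^{\ell+1}n^{5/2}\beta/\epsilon\big)
\qquad\text{and}\qquad
\phi(x)=\log\big(1+\Psi(x)/\Lambda_\ell\big).
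$$

The function $\phi$ is non-negative at every $x\geq 0$. Suppose that $x$ satisfies (4.5) and that $d=d(x)\ge1$. Then (4.2) gives $\Psi(x)\le d\Lambda_\ell$, and so $\phi(x)\le\log(1+n)$. By the concavity of the logarithm and (4.3),

$$
\mathbb E\,\phi(x^+)\le\phi(x)-\frac{\gamma d/8}{\Lambda_\ell+\Psi(x)}
\le\phi(x)-\frac{\gamma d}{8\Lambda_\ell(1+d)}
\le\phi(x)-\frac{\gamma}{16\Lambda_\ell}.
$$

Sum this inequality over the steps of stage $\ell$, truncated after any finite number of steps, and then let that number grow. This shows that the expected length of the stage, given that it occurs, is at most $16\gamma^{-1}\Lambda_\ell\log(1+n)$. The expected total number of steps is consequently at most

$$
\sum_{\ell\ge0}2^{1-\ell}\,\frac{16\Lambda_\ell\log(1+n)}{\gamma}
=\frac{64}{\gamma}\,\log(1+n)\,\log\big(4n^{5/2}\beta/\epsilon\big).
$$

Now $1/\gamma=O(\log n)$. Each step, and the final stopping test, uses $O(\log n)$ solves. This gives the stated bound, and shows that the algorithm terminates with probability one.

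By Theorem 3.3, it has probability zero of stopping while $d(x)\ge1$. The other properties of $x$ are preserved by every step. The last claim is the optional stopping theorem for a bounded martingale. ∎

For $\mathcal L=\operatorname{null}(A)$, the condition $\mathcal L_F=\{0\}$ says that $A_F$ has independent columns. For $\mathcal L=\operatorname{range}(A^T)$, it says that the columns of $A$ *outside* $F$ have rank $m$.

### 4.2 Completing the basis

If the problem is degenerate, purification may leave many indices unassigned. No sign conditions remain at this point, and an elementary random partition completes the basis. The use of random subsets to search for matroid bases in parallel goes back at least to Karp, Upfal and Wigderson [11].

**Lemma 4.3.** *Suppose that $I$ and $E$ are disjoint, that $A_I$ has independent columns, and that the columns of $A$ outside $E$ have rank $m$. Then, with probability one, a basis containing $I$ and disjoint from $E$ may be found using an expected number of at most $2\log_2n+4$ solves of the forms (2.2) and (2.3).*

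**Proof.** Let $a_j$ be the $j$th column of $A$, and let $U$ be the set of indices in neither $I$ nor $E$. Form $S\subseteq U$ by including each index independently with probability $1/2$, and put $T=I\cup S$.

Perform two solves, each with $G$ the identity and $f$ standard normal. The first gives a Gaussian vector $v$ in the space of null vectors of $A$ supported on $T$. The second gives a Gaussian vector $u$ in the space of vectors in $\operatorname{range}(A^T)$ that vanish on $T$. With probability one:

- for $j\in S$, we have $v_j=0$ if and only if $a_j\notin\operatorname{range}(A_{T\setminus\{j\}})$;
- for $j\in U\setminus S$, we have $u_j=0$ if and only if $a_j\in\operatorname{range}(A_{T\setminus\{j\}})$.

Add to $I$ each $j\in S$ with $v_j=0$, and add to $E$ each $j\in U\setminus S$ with $u_j=0$.

The hypotheses still hold. A null vector supported on the new $I$ is supported on $T$, so it vanishes on the added indices, and hence vanishes altogether. Every column added to $E$ lies in $\operatorname{range}(A_T)$, and $T$ remains disjoint from $E$.

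Whether $a_j\in\operatorname{range}(A_{T\setminus\{j\}})$ is independent of whether $j\in S$. Each $j\in U$ is therefore assigned with probability exactly $1/2$. After $k$ rounds, $U$ is non-empty with probability at most $n2^{-k}$. The expected number of rounds is thus at most $\sum_{k\ge0}\min(1,n2^{-k})\le\log_2n+2$. Once $U$ is empty, $I$ is a basis. ∎

### 4.3 Optimal bases

We may now prove our main result.

**Theorem 4.4.** *Let $(x^0,y^0,s^0)$ be feasible for (1.1), and let $0<\epsilon\le\beta$. Suppose that*

$$
\min(x_i^0,s_i^0)\le\epsilon
\qquad\text{and}\qquad
\max(x_i^0,s_i^0)\le\beta
\qquad\text{for all } i. \tag{4.6}
$$

*Then a randomized method finds, with probability one, a basis $B$ and a feasible point $(x,y,s)$ for (1.1) such that*

$$
x_i\le\epsilon\ \text{ for } i\in N
\qquad\text{and}\qquad
s_i\le\epsilon\ \text{ for } i\in B. \tag{4.7}
$$

*In particular, $B$ is an optimal basis for a problem obtained from (1.1) by shifting each lower bound and each cost by at most $\epsilon$. The method uses an expected $O(\log^3n\,\log(n\beta/\epsilon))$ solves of the forms (2.2) and (2.3), and $O(n)$ other operations per solve.*

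**Proof.** Apply Algorithm 2 to $x^0$ with $\mathcal L=\operatorname{null}(A)$, and to $s^0$ with $\mathcal L=\operatorname{range}(A^T)$. In the second run, update $y$ using the vectors $u$ from (2.3). The resulting point $(x,y,s)$ is feasible.

Let $I=F(x)$ and $E=F(s)$. These are subsets of $F(x^0)$ and $F(s^0)$, which are disjoint by (4.6). By Theorem 4.1, $A_I$ has independent columns and the columns outside $E$ have rank $m$. Lemma 4.3 then gives a basis $B$ satisfying (4.7), and the bound on the number of solves follows.

Finally, raise the lower bound on variable $i$ to $x_i$ for $i\in N$, and reduce $c_i$ by $s_i$ for $i\in B$. For the shifted problem, $x$ is the basic solution associated with $B$, and it is feasible. The corresponding multipliers are $y$, and the reduced costs are $s_N\ge0$. ∎

The first condition in (4.6) holds whenever the duality gap $(x^0)^Ts^0$ is at most $\epsilon^2$. Neither centrality nor strict complementarity is needed. For integer data, a standard argument removes the shifts.

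**Corollary 4.5.** *Suppose, in addition, that $A$, $b$ and $c$ are integral, that every $m$ by $m$ minor of $A$ is at most $\Delta$ in magnitude, and that $\epsilon<1/(n\Delta)$. Then $B$ is an optimal basis for (1.1) itself.*

**Proof.** Let $\delta=|\det A_B|$ and $R=A_B^{-1}A_N$. By Cramer's rule, every entry of $R$ is at most $\Delta/\delta$ in magnitude. The basic solution and the reduced costs for (1.1) are

$$
A_B^{-1}b=x_B+Rx_N
\qquad\text{and}\qquad
c_N-R^Tc_B=s_N-R^Ts_B.
$$

By (4.7), all of their components are at least $-n\epsilon\Delta/\delta>-1/\delta$. They are also integer multiples of $1/\delta$, and hence non-negative. ∎

For example, take $\epsilon=1/(2n\Delta)$ and $\beta\geq 1$. A feasible point with duality gap at most $\epsilon^2$, and with $x^0$ and $s^0$ bounded by $\beta$, yields an exactly optimal basis after an expected $O(\log^3n\,\log(n\Delta\beta))$ solves.

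### 4.4 Other consequences

#### 4.4.1 Basic solutions with small backward error

If the tolerance is relative, the bound does not involve the problem data at all.

**Corollary 4.6.** *Suppose that $Ax^0=b$, $x^0\ge0$ and $0<\epsilon<1$. Using an expected $O(\log^3n\,\log(n/\epsilon))$ solves of the form (2.2), one may find, with probability one, a vertex of $\{x\ge0:\ Ax=\tilde b\}$ for some $\tilde b$ that satisfies, componentwise,*

$$
|b-\tilde b|\le\epsilon\,|A|\,x^0.
$$

**Proof.** Scale the variables so that every non-zero component of $x^0$ is one. This only rescales $G$ and $f$ in (2.2). Apply Theorem 4.1 with $\beta=1$, and undo the scaling. We obtain $x\ge0$ with $Ax=b$, for which the columns with $x_i>\epsilon x_i^0$ are independent. Now set the remaining components to zero. ∎

#### 4.4.2 Convex quadratic programs

Suppose that the objective is $\tfrac12x^THx+c^Tx$, with $H$ symmetric and positive semi-definite. Apply Theorem 4.1 to $\mathcal L=\operatorname{null}(A)\cap\operatorname{null}(H)$. The solves are then of the form (2.2), with the rows of $H$ appended to $A$.

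Both $Ax$ and the gradient $Hx+c$ are unchanged by the algorithm. At termination, no non-zero null vector $v$ of $A$ supported on $F(x)$ satisfies $Hv=0$. The reduced Hessian for the variables exceeding $\epsilon$ is therefore positive definite.

#### 4.4.3 Parallel complexity

A consistent linear system of order $O(n)$ may be solved in $O(\log^2n)$ parallel arithmetic steps on polynomially many processors [4]. Suppose that real arithmetic, comparisons, square roots and random variates have unit cost. The method of Theorem 4.4 then runs in expected parallel time

$$
O\big(\log^5n\,\log(n\beta/\epsilon)\big).
$$

By contrast, linear programming itself is P-complete [7].

## 5 Comments and conclusions

We have shown that, in exact arithmetic, basis identification to tolerance $\epsilon$ needs an expected number of saddle-point solves that is polylogarithmic in $n$ and linear in $\log(\beta/\epsilon)$. Each step reduces a potential, in expectation, by an amount proportional to the dimension that remains, up to a logarithmic factor. It is therefore unnecessary to remove dimensions one at a time.

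These are complexity results, and we report no numerical experiments. The constants in Section 3 are large and have not been optimized. Each solve has a new leading block, and so may cost much more than a simplex pivot. In floating-point arithmetic, the singular systems (2.2) and (2.3) would call for rank decisions or regularization, whose effects we have not analysed. Nor do we claim that the basis found is sparse or well conditioned.

The main question left open is whether the tolerance can be removed. Unlike Theorem 2.1, our bounds are not strongly polynomial, and a step of Algorithm 2 can at most halve a variable. We do not know whether, for arbitrary real data, an exact vertex can be found from a feasible point by a number of solves that is polylogarithmic in $n$ alone.
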